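\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{exa}{Example}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{{\cal C}}
\newcommand{\Eper}{E_{\rm per}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hspace*{\fill}$\nabla$\medskip}
\newcommand{\erem}{\hspace*{\fill}$\Box$}
\newcommand{\hd}[1]{\bigskip{\bf #1}.}

\begin{document}

\title{{\bf Optimal Adaptive Output Tracking of Unknown Nonlinear Discrete-Time Reference Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much tracking accuracy is lost when the reference system is unknown. The plant is an unknown discrete-time minimum phase linear system with a known relative degree and order bound. The reference system is any continuous nonlinear system that evolves in a compact set under perturbations tending to zero. Its output is measured, but its states and inputs may be hidden. We show that the least worst-case asymptotic error of deterministic controllers which know the reference system is a geometric quantity $\beta$. We then construct one adaptive controller whose worst-case asymptotic error is exactly $2\beta$ for every reference system. No deterministic controller that tracks all eventually periodic signals does better on even one of them. In particular, the adaptive controller achieves asymptotic tracking whenever a model-based controller can guarantee it. We also bound the number of large estimation errors. The memory and computation of the controller grow with time.
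\end{abstract}

\bigskip
{\bf Keywords}: Adaptive control, nonlinear reference systems, output tracking, performance limits, worst-case prediction.

\section{Problem Description}
The controlled plant is a discrete-time linear system
\begin{equation}
x(t+1) = A x(t) + b u(t),\quad y(t) = c x(t),\quad t = 0,1,2,\ldots,
\label{plant}
\end{equation}
with scalar $u(t)$ and $y(t)$, unknown $(A,b,c)$, and relative degree $d \geq 1$. Its output should follow the output $y_m(t)$ of a reference system
\begin{equation}
\begin{split}
x_m(t+1) &= f(x_m(t),u_m(t)) + w(t),\qquad (x_m(t),u_m(t)) \in K \subset R^n \times R^m,\\
s(t) &= h(x_m(t),u_m(t)) + v(t) \in R^q,\qquad y_m(t) = h_1(x_m(t),u_m(t)).
\end{split}
\label{ref}
\end{equation}
Here $w$ and $v$ are perturbations, and $s(t)$ is all that the controller receives from the reference system. Its first component $s_1(t)$ is the measurement of $y_m(t)$. The other components may contain all, some or none of $x_m(t)$ and $u_m(t)$. Persistent bounded disturbances can be included in $u_m$.

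We write $\Sigma = (f,h,K)$ and $e(t) = y(t)-y_m(t)$, and $|\cdot|$ is the maximum norm. A {\it run} of $\Sigma$ is a solution of (\ref{ref}) for all $t \geq 0$. It is {\it admissible} if $w(t) \to 0$ and $v(t) \to 0$.

\hd{The parametrized reference system problem}
Traditional model reference adaptive control (MRAC) needs the equivalent reference input, which here is
\begin{equation}
r_m(t) = y_m(t+d).
\end{equation}
Tao \cite{t24a}, \cite{t24b} showed that this signal can be estimated when the reference system is unknown. For a linear reference system of known order, with measured input and relative degree at least $d$, it is a linear combination of available signals. Estimating the coefficients gives $e(t) \to 0$. Nonlinear reference systems are approached there in the same way, through a parametrization of $r_m$ in terms of $x_m$ and $u_m$.

\hd{The general reference system problem}
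We assume no parametrization: $f$, $h$, $K$, $n$ and $m$ are all unknown. Exact tracking may then be impossible even if $\Sigma$ is revealed, so controllers must be compared by their errors.

Fix the plant and its initial state. A {\it controller} $\C$ is any deterministic rule that computes $u(t)$ from $s(0),\ldots,s(t)$ and $y(0),\ldots,y(t)$. It may have been designed with full knowledge of the plant and of $\Sigma$. Its worst-case asymptotic error is
\begin{equation}
E(\C,\Sigma) = \sup_{\rm admissible\ runs}\; \limsup_{t\to\infty} |e(t)|,
\label{E}
\end{equation}
with an empty supremum equal to $0$. We also use
\begin{equation}
\Eper(\C) = \sup_{s\ {\rm eventually\ periodic}}\; \limsup_{t\to\infty} |y(t)-s_1(t)|.
\end{equation}
Eventually periodic signals are outputs of autonomous linear systems. Thus $\Eper(\C)=0$ is a mild requirement on a controller intended for exact tracking of reference systems of unknown order.

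\hd{The leader-follower questions}
Regard (\ref{ref}) as a leader and (\ref{plant}) as a follower. Which leaders can be followed exactly without a model? For the others, how much is gained by having a model? Both questions are answered by Theorem \ref{main}.

\section{Technical Background}
This section states the assumptions and the one result of adaptive control that we use, and then describes the contributions and related work.

\begin{description}
\item[] {\bf Assumption (A1)}: The plant is stabilizable and detectable, and the zeros of $c(zI-A)^{-1}b$ lie in $|z|<1$. The relative degree $d$ and an upper bound $n_p$ on the plant order are known.
\item[] {\bf Assumption (A2)}: The set $K$ is nonempty and compact, and $f$ and $h$ are continuous on $K$.
\end{description}
Both are in force throughout. The reference system need not be stable, detectable or excited. It may be kept in $K$ by a pilot, who may also react to the follower.

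\hd{MRAC background}
Let $\phi(t) = [u(t),\ldots,u(t-n_p+1),y(t),\ldots,y(t-n_p+1)]^T$, with signals equal to zero at negative times. After an initial interval, $y(t+d)=\theta^{*T}\phi(t)$ for a constant $\theta^*$. Given a signal $r(t)$ available at time $t$, define $u(t)$ by
\begin{equation}
\theta^T(t)\phi(t) = r(t),\quad
\theta(t) = \theta(t-1) + \frac{\gamma(t)\phi(t-d)\,[y(t)-\theta^T(t-1)\phi(t-d)]}{1+\phi^T(t-d)\phi(t-d)}.
\label{grc}
\end{equation}
The first component of $\theta$ is initially nonzero, and $\gamma(t)\in\{1,1/2\}$ is chosen to keep it nonzero.

\begin{lem}[\cite{grc80}; {\cite[Section 6.3]{gs84}}]
\label{lgrc}
Under (A1), for every bounded sequence $r(t)$, the law (\ref{grc}) keeps $u$, $y$ and $\theta$ bounded and ensures $y(t+d)-r(t)\to 0$.
\end{lem}
By detectability, $x$ is then bounded too.

\hd{Contributions of this paper}
We associate with each reference system a number $\beta(\Sigma)\geq 0$, its {\it fork radius}, and prove the following under (A1) and (A2).

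\begin{enumerate}
\item With $\Sigma$ known, the optimal error is $\min_\C E(\C,\Sigma)=\beta(\Sigma)$.
\item One controller $\C_0$, independent of $\Sigma$, has $\Eper(\C_0)=0$ and $E(\C_0,\Sigma)=2\beta(\Sigma)$ for all $\Sigma$. It therefore tracks exactly every reference system for which any controller has zero error (\ref{E}).
\item Every controller with $\Eper(\C)=0$ has $E(\C,\Sigma)\geq 2\beta(\Sigma)$ for all $\Sigma$. Within this class, $\C_0$ is optimal for all reference systems simultaneously.
\item A version $\C_\kappa$, given only a guess $\kappa$ of $\beta$, has error at most $\beta+|\beta-\kappa|$. For the criterion (\ref{E}), knowing the number $\beta$ is as good as knowing $\Sigma$.
\item The estimate of $r_m$ violates an explicit error bound only a bounded number of times, also under persistent bounded perturbations. On a class of Lipschitz reference systems this number is optimal up to logarithmic factors.
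\end{enumerate}
These results concern what is achievable. The controller stores all past data, and no claim of computational efficiency is made.

\hd{Paper organization}
Section 3 defines $\beta$ and builds an estimator of $r_m$ for a known reference system. Section 4 gives the adaptive design. Section 5 proves its properties and the matching lower bounds. Section 6 computes $\beta$ in three examples.

\hd{Literature review}
MRAC with a known reference signal is treated in \cite{gs84} and \cite{t03}. Unknown leaders have been studied when they generate finitely many sinusoids \cite{wh19}, and when they are driven and parametrized \cite{t24a}, \cite{t24b}. The separation of the problem into estimating $r_m$ and controlling the plant is suggested by the latter two papers.

The closest nonparametric result is that of Kulkarni and Posner \cite{kp99}, whose nearest neighbor predictors apply to unknown fading memory systems with measured bounded inputs. Milanese and Novara \cite{mn05} give worst-case predictors for nonlinear regressions under bounds on the gradient and the noise. Dogariu, Brahmbhatt and Hazan \cite{dbh25} bound the cumulative prediction error for unknown nonexpansive autonomous systems. Ho, Le, Doyle and Yue \cite{hldy21} obtain finite mistake guarantees in control from a known compact parametrization of the uncertainty. Feder, Merhav and Gutman \cite{fmg92} compete with all finite-state predictors in {\it average} error, a criterion that permits large errors to recur forever. The present results need no fading memory, nonexpansiveness, measured input or known model set, and they concern the peak asymptotic error.

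Several tools are borrowed. Approximate loops and their finite graphs come from chain recurrence \cite{c78} and symbolic images \cite{o07}. The median steps are forms of the halving and weighted majority algorithms \cite{l88}, \cite{lw94}. The device of waiting until a learner has committed itself goes back to Gold \cite{g67}. A factor of two is also familiar in worst-case identification \cite{tdt93}, where it relates the radius and the diameter of information for a given model set. Here it compares a known system with a wholly unknown one, and it is an equality for each system. To our knowledge, the formula for the optimal error and this equality are new.

\section{Nominal Design}
In this section $\Sigma$ is treated as known.

\subsection{The Fork Radius}
Two motions that give the same measurements and then separate force an error. The error affects (\ref{E}) only if the reference system can return and produce the ambiguity again.

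\begin{defn}
\rm
A {\it $\delta$-loop} at $\xi\in R^n$ is a sequence $(x_t,u_t)\in K$, $t=0,\ldots,N$, with
\begin{equation}
|x_0-\xi|\leq\delta,\quad |x_{t+1}-f(x_t,u_t)|\leq\delta\;\;(t<N),\quad |f(x_N,u_N)-\xi|\leq\delta.
\end{equation}
A {\it $\delta$-fork} consists of an integer $T\geq 0$ and two $\delta$-loops $(x_t,u_t)_{t\leq N}$ and $(x'_t,u'_t)_{t\leq N'}$ at the same point, such that $N,N'\geq T+d$ and
\begin{equation}
|h(x_t,u_t)-h(x'_t,u'_t)|\leq\delta,\quad t=0,\ldots,T.
\end{equation}
Its {\it radius} is $\frac12|h_1(x_{T+d},u_{T+d})-h_1(x'_{T+d},u'_{T+d})|$. Let $\beta_\delta$ be the supremum of the radii of all $\delta$-forks, or $0$ if there are none. The {\it fork radius} is
\begin{equation}
\beta=\beta(\Sigma)=\lim_{\delta\downarrow 0}\beta_\delta.
\end{equation}
\end{defn}
The limit exists because $\beta_\delta$ is bounded and nondecreasing in $\delta$.

\subsection{A Finite Graph Model}
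A {\it graph} $H$ consists of a mesh $\delta=2^{-k}$, where $k$ is any integer, a finite nonempty vertex set, and finitely many directed edges labeled by vectors in $Z^q$. Parallel edges and self-loops are allowed, and paths may repeat edges. For a real vector $a$, put $[a]=\lfloor a/\delta\rfloor$ componentwise. The {\it value} of an edge is $\delta$ times the first component of its label.

Let $X$ be the projection of $K$ on $R^n$. Call $(x,u,s,x^+)$ a {\it $\delta$-step} if
\begin{equation}
(x,u)\in K,\quad x^+\in X,\quad |x^+-f(x,u)|\leq\delta,\quad |s-h(x,u)|\leq\delta.
\end{equation}
Let $\bar H_\delta$ have the vertices $[x]$, $x\in X$, and an edge from $[x]$ to $[x^+]$ with label $[s]$ for each distinct triple $([x],[s],[x^+])$ given by a $\delta$-step. It is finite by (A2). Denote its number of vertices by $V_\delta$.

The {\it nominal graph} $H^*_\delta$ is obtained by deleting all edges between different strongly connected components. Two facts follow. A path in $\bar H_\delta$ uses deleted edges at most $V_\delta-1$ times. A nonempty path in $H_\delta^*$ can be extended to a closed path, and hence to any length.

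\begin{lem}
\label{lgraph}
Let two paths in $H^*_\delta$, each with $T+d+1$ edges, start at the same vertex and have the same first $T+1$ labels. Then the values of their last edges differ by at most $2\beta_{3\delta}+3\delta$.
\end{lem}
\pf Extend both to closed paths at their initial vertex $a$, and choose a $\delta$-step $(x_t,u_t,s_t,x_t^+)$ for each edge. Since $[x_t^+]=[x_{t+1}]$, we have $|x_{t+1}-f(x_t,u_t)|\leq2\delta$. The same estimate at the two ends shows that each path gives a $2\delta$-loop at $\xi=\delta a$. Equal labels give $|h(x_t,u_t)-h(x_t',u_t')|\leq3\delta$, so the loops form a $3\delta$-fork. Their values of $h_1$ at time $T+d$ differ by at most $2\beta_{3\delta}$. Finally, the value of an edge minus the corresponding $h_1$ lies in $(-2\delta,\delta]$. \epf

\subsection{Nominal Estimator}
Every graph $H$ defines an estimate $p_H(t)$ of $s_1(t+d)$, as follows.

{\it This estimator and those of Section 4 keep separate internal variables for each residue class of $t$ modulo $d$.} All classes use the whole signal $s$. Within a class, the outcome of one estimate is therefore known before the next is made.

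The estimator keeps a start time $\tau$, initially the first time in the class. At time $t$, call a path {\it consistent} if it has $t-\tau+d+1$ edges and its first $t-\tau+1$ labels are $[s(\tau)],\ldots,[s(t)]$. Call a vertex {\it viable} if a consistent path starts at it.
\begin{enumerate}
\item If no vertex is viable, reset $\tau=t$ and recompute. If there is still none, put $p_H(t)=0$.
\item If there are viable vertices, let $p_a(t)$, for each viable $a$, be the average of the largest and smallest values of the last edges of consistent paths from $a$. Let $p_H(t)$ be a median of the numbers $p_a(t)$.
\end{enumerate}

We say that an estimate $p(t)$ has a {\it $\rho$-miss} at $t$ if $|p(t)-s_1(t+d)|>\rho$. Put
\begin{equation}
\rho_\delta=\beta_{3\delta}+3\delta.
\end{equation}

\begin{lem}
\label{lnom}
Suppose $|w(t)|,|v(t)|\leq\delta$ for $t\geq t_0$. For $H=H_\delta^*$, the estimate $p_H$ has at most $t_0+2V_\delta(1+\log_2V_\delta)$ $\rho_\delta$-misses in each residue class.
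\end{lem}
\pf Divide the class into phases, on each of which $\tau$ is constant.

Suppose $a$ is viable at time $t+d$ for the start time used at $t$. Truncating its path shows that $a$ is viable at $t$, through a path whose last label is $[s(t+d)]$. Lemma \ref{lgraph} gives
\[
|p_a(t)-s_1(t+d)|\leq \beta_{3\delta}+\tfrac32\delta+\delta\leq\rho_\delta.
\]
If the median has a $\rho_\delta$-miss, at least half of the viable vertices violate this inequality, and they cease to be viable. A phase with viable vertices thus contains at most $1+\log_2V_\delta$ misses. A phase without them consists of one time.

From $t_0$ on, the run traces the edges $([x_m(t)],[s(t)],[x_m(t+1)])$ of a path in $\bar H_\delta$. Suppose a phase starts at $\tau\geq t_0$ and the next starts at $\tau'$. The run must use a deleted edge at some time in $[\tau,\tau']$, since otherwise $[x_m(\tau)]$ would still be viable at $\tau'$. Each time lies in at most two such intervals, so there are at most $2(V_\delta-1)$ such phases. At most two other phases contain times $t\geq t_0$: one that started earlier and one that never ends. \epf

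\section{Adaptive Control Design}
The nominal graph is unknown, and so is the accuracy $\rho_\delta$ that it provides. We use one adaptive law for each.

\subsection{Estimation at a Given Accuracy}
Describe a graph by a list of integers: $k$, the numbers of vertices and edges, and the endpoints and label of each edge. Encode each integer $j$ by a fixed binary prefix code of length $O(\log(2+|j|))$. Enumerate all graphs as $H_1,H_2,\ldots$ by increasing code length. A graph of code length $\ell$ then has index at most $2^{\ell+1}$.

\hd{Adaptive weight update law}
For each $\rho>0$, start from $W_{i,\rho}(t)=1/(i(i+1))$ for $0\leq t<d$, and put
\begin{equation}
W_{i,\rho}(t+d)=\begin{cases}
\frac12W_{i,\rho}(t)&\mbox{if $p_{H_i}$ has a $\rho$-miss at $t$,}\\
W_{i,\rho}(t)&\mbox{otherwise.}
\end{cases}
\label{wlaw}
\end{equation}
Let $I$ be the least integer with $\sum_{i\leq I}W_{i,\rho}(t)\geq2/(I+1)$. The remaining weights sum to at most $1/(I+1)$, so the first $I$ graphs carry at least two thirds of the total weight. Define $g_\rho(t)$ as a weighted median of $p_{H_1}(t),\ldots,p_{H_I}(t)$.

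\subsection{Combination of the Accuracies}
We let $\rho$ range over the positive dyadic rationals. Write $\rho=2^a(1+j2^{-l})$ with integers $a$, $l\geq0$ and $0\leq j<2^l$, where $l$ is least, and put
\begin{equation}
\nu(\rho)=\frac{4^{-l}}{8(1+|a|)^2}.
\end{equation}
Then $\sum_\rho\nu(\rho)\leq\frac28\sum_a(1+|a|)^{-2}<1$.

\hd{Adaptive ranking law}
Let $M_\rho(t)$ be the number of $\rho$-misses of $g_\rho$ at earlier times in the class of $t$, and let
\begin{equation}
\pi_\rho(t)=\frac{1+M_\rho(t)}{\nu(\rho)}.
\label{rank}
\end{equation}
Only finitely many of these numbers lie below any given level. List the accuracies as $\rho_1,\rho_2,\ldots$ by increasing $\pi_\rho(t)$, breaking ties by size, and form the nested intervals
\begin{equation}
J_k(t)=\bigcap_{i\leq k}\,[\,g_{\rho_i}(t)-\rho_i,\;g_{\rho_i}(t)+\rho_i\,],\quad k=1,\ldots,t+1.
\end{equation}

\hd{Adaptive control law}
Fix a design parameter $\kappa\geq0$. By any fixed rule, choose a closed interval $J(t)$ of length $2\kappa$ such that
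\begin{equation}
J(t)\subset J_k(t)\quad\mbox{or}\quad J_k(t)\subset J(t),\quad k=1,\ldots,t+1.
\label{nest}
\end{equation}
To obtain one, place $J(t)$ inside the last nonempty $J_k(t)$ of length at least $2\kappa$ and around the first nonempty shorter one. If either of these does not exist, omit that requirement. The estimate of $r_m(t)$ is
\begin{equation}
r(t)=\mbox{the midpoint of } J(t).
\label{r}
\end{equation}
For $\kappa=0$, it is simply a point of the last nonempty $J_k(t)$.

The controller $\C_\kappa$ is the law (\ref{grc}) driven by (\ref{r}). It depends only on $n_p$, $d$, $q$ and $\kappa$. Each $r(t)$ involves finitely many graphs and accuracies, whose internal variables can be recomputed from the stored data.

\section{Adaptive Control System Properties}

\subsection{Adaptive Law Properties}
Let $i^*$ be the index of $H^*_\delta$, for some numbering of its vertices, and put
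\begin{equation}
L_\delta=\log_2\big(i^*(i^*+1)\big)+2V_\delta(1+\log_2V_\delta).
\end{equation}
This number does not depend on the run.

\begin{lem}
\label{lwm}
If $|w(t)|,|v(t)|\leq\delta$ for $t\geq t_0$, and $\rho\geq\rho_\delta$, then $M_\rho(t)\leq4(t_0+L_\delta)$ for all $t$.
\end{lem}
\pf In each class the total weight starts at $1$ and never increases. When $g_\rho$ has a $\rho$-miss, so do all estimates on one side of the weighted median, including those equal to it. These carry at least one third of the total weight, so the total is multiplied by at most $5/6$. By Lemma \ref{lnom}, $W_{i^*,\rho}(t)\geq2^{-t_0-L_\delta}$. Hence $(5/6)^{M_\rho(t)}\geq2^{-t_0-L_\delta}$, and $\log_2(6/5)>1/4$. \epf

\begin{lem}
\label{lrank}
Suppose $M_\rho(t)\leq M$ for one dyadic $\rho$ and all $t$, and let $\Pi=(1+M)/\nu(\rho)$. Then, for all but at most $(d+1)\Pi$ times,
\begin{equation}
|r(t)-s_1(t+d)|\leq\max\{\kappa,\,2\rho-\kappa\}.
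\end{equation}
\end{lem}
\pf Call $t$ exceptional if $t+1<\Pi$, or if some $g_{\rho'}$ with $\pi_{\rho'}(t)\leq\Pi$ has a $\rho'$-miss at $t$. At the $j$th miss of $g_{\rho'}$ in a class, $\pi_{\rho'}=j/\nu(\rho')$. So $\rho'$ causes at most $\Pi\nu(\rho')$ exceptional times in each class. Summing over $\rho'$ and the classes gives at most $\Pi+d\Pi$ exceptional times.

Let $t$ be any other time, and let $k$ be the rank of $\rho$. Each of the first $k$ accuracies has $\pi_{\rho'}(t)\leq\pi_\rho(t)\leq\Pi$, and hence $\nu(\rho')\geq1/\Pi$. Thus $k\leq\Pi\leq t+1$. None of these estimates misses, so $J_k(t)$ contains $s_1(t+d)$. Its length is at most $2\rho$. Now use (\ref{nest}). If $J_k(t)\subset J(t)$, the error is at most $\kappa$. If $J(t)\subset J_k(t)$, then $r(t)$ is at least $\kappa$ from both ends of $J_k(t)$, and the error is at most $2\rho-\kappa$. \epf

\subsection{Closed-loop System Properties}

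\begin{thm}
\label{upper}
Under (A1) and (A2), apply $\C_\kappa$ to the plant (\ref{plant}). Let $\delta$ be a power of $2$, and consider any run with $|w(t)|,|v(t)|\leq\delta$ for $t\geq t_0$.

(i) For every $\eta\in(0,1]$, the inequality
\begin{equation}
|r(t)-r_m(t)|\leq\max\{\kappa,\,2(1+\eta)\rho_\delta-\kappa\}+\delta
\label{finite}
\end{equation}
fails at no more than
\begin{equation}
160\,(d+1)\,\eta^{-2}\,(2+|\log_2\rho_\delta|)^2\,(t_0+L_\delta)
\label{count}
\end{equation}
times $t\geq t_0$.

(ii) The signals $x$, $u$, $y$, $r$ and $\theta$ are bounded, and
\begin{equation}
\limsup_{t\to\infty}|e(t)|\leq\max\{\kappa,\,2\beta_{3\delta}+6\delta-\kappa\}+\delta.
\label{robust}
\end{equation}

(iii) Consequently, $E(\C_\kappa,\Sigma)\leq\max\{\kappa,2\beta-\kappa\}=\beta+|\beta-\kappa|$.
\end{thm}
\pf (i) Put $a=\lfloor\log_2\rho_\delta\rfloor$ and $l=\lceil\log_2(1/\eta)\rceil$, and round $\rho_\delta$ up to a multiple $\rho$ of $2^{a-l}$. Then
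\[
\rho_\delta\leq\rho\leq(1+\eta)\rho_\delta,\qquad 1/\nu(\rho)\leq32\,\eta^{-2}(2+|\log_2\rho_\delta|)^2.
\]
By Lemma \ref{lwm}, Lemma \ref{lrank} applies with $1+M\leq5(t_0+L_\delta)$. It remains to note that $|s_1(t+d)-r_m(t)|\leq\delta$ for $t\geq t_0$.

(ii) Since $r_m$ is bounded, (i) shows that $r$ is bounded. Lemma \ref{lgrc} gives boundedness of the other signals and $y(t+d)-r(t)\to0$. Take the upper limit in (\ref{finite}) and let $\eta\to0$.

(iii) An admissible run satisfies the hypothesis for every $\delta$, with some $t_0$. Let $\delta\to0$ in (\ref{robust}). \epf

The controller does not use $\delta$. Thus (\ref{robust}) also covers persistent perturbations of unknown size.

\subsection{Limits of Tracking Performance}

\begin{thm}
\label{lower}
For every controller $\C$ and every $\Sigma$ satisfying (A2),
\begin{equation}
E(\C,\Sigma)\geq\max\{\beta(\Sigma),\;2\beta(\Sigma)-\Eper(\C)\}.
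\end{equation}
\end{thm}
\pf Assume $\beta>0$. Choose $\delta_j\downarrow0$ and $\delta_j$-forks $F_j$ with radii $R_j\to\beta$, times $T_j$ and base points $\xi_j$. The $\xi_j$ are bounded, so after passing to a subsequence they converge.

\medskip
{\bf Runs made of forks}. We build a run in stages. Stage $j$ is a concatenation of finitely many loops of $F_j$, at least one. Along the first loop of $F_j$, let the measurement be $h(x_t,u_t)$. Along the second loop, let it be the first loop's value $h(x_t,u_t)$ for $t\leq T_j$, and $h(x'_t,u'_t)$ afterwards. In stage $j$ we have $|v|\leq\delta_j$ and $|w|\leq2\delta_j$, except at the passage to the next stage, where $|w|\leq\delta_j+\delta_{j+1}+|\xi_j-\xi_{j+1}|$. Every such run is admissible.

The plant has relative degree $d$, so $y(t+d)$ is determined by $s(0),\ldots,s(t)$. Hence, if a loop of $F_j$ starts at time $\tau$ after a given past, then $y(\tau+T_j+d)$ is the same for both choices of that loop. The two values of $y_m(\tau+T_j+d)$ are $2R_j$ apart.

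\medskip
{\bf The bound $\beta$}. In stage $j$ use a single loop, the one whose value of $y_m(\tau+T_j+d)$ is farther from $y(\tau+T_j+d)$. The error at that time is at least $R_j$.

\medskip
{\bf The bound $2\beta-\Eper(\C)$}. Assume $\Eper(\C)<\infty$, and suppose the stages before $j$ have been fixed. If the first loop of $F_j$ were now repeated forever, $s$ would be eventually periodic. So some repetition, starting at a time $\tau$, would have
\[
|y(\tau+T_j+d)-h_1(x_{T_j+d},u_{T_j+d})|\leq\Eper(\C)+1/j.
\]
Let stage $j$ consist of the repetitions before $\tau$, followed by the second loop. The value $y(\tau+T_j+d)$ is unchanged, so the error at that time is at least $2R_j-\Eper(\C)-1/j$. Let $j\to\infty$. \epf

We can now state the main result.

\begin{thm}
\label{main}
Under (A1), the following hold for every $\Sigma$ satisfying (A2), with minima taken over deterministic causal controllers.

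(i) $\min_\C E(\C,\Sigma)=\beta(\Sigma)$, and the minimum is attained by $\C_\kappa$ with $\kappa=\beta(\Sigma)$.

(ii) For $0\leq\kappa\leq\beta(\Sigma)$, we have $\Eper(\C_\kappa)\leq\kappa$ and
\begin{equation}
\min_{\C:\;\Eper(\C)\leq\kappa}E(\C,\Sigma)=E(\C_\kappa,\Sigma)=2\beta(\Sigma)-\kappa.
\end{equation}
In particular, $E(\C_0,\Sigma)=2\min_\C E(\C,\Sigma)$, and no controller with $\Eper(\C)=0$ has a smaller error than $\C_0$ on $\Sigma$.

(iii) These statements are equivalent: some controller ensures $e(t)\to0$ on all admissible runs; $\beta(\Sigma)=0$; the controller $\C_0$ ensures $e(t)\to0$ on all admissible runs.
\end{thm}
\pf A signal $s$ with eventual period $N$ comes from an admissible run of the system that cycles through the states $1,\ldots,N$, with the transient placed in $v$. For $\delta<1/2$, the two loops of any $\delta$-fork of this system pass through the same states, so its fork radius is $0$. Theorem \ref{upper}(iii) gives $\Eper(\C_\kappa)\leq\kappa$. All three parts now follow by comparing Theorem \ref{upper}(iii) with Theorem \ref{lower}. \epf

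\begin{rem}
\rm
The perturbations in (\ref{E}) prevent a model-based controller from relying on infinite precision. They add no difficulty for a controller that does not know $\Sigma$. Indeed, append a state $\sigma(t+1)=\sigma(t)/2$ in $[0,1]$ with $\sigma(0)=1$. Any vanishing $w(t)$ and $v(t)$ are continuous functions of $\sigma(t)$, zero at $\sigma=0$, and can be absorbed in $f$ and $h$. The run becomes unperturbed. The fork radius is unchanged, because $\sigma\leq4\delta$ on every $\delta$-loop. \erem
\end{rem}

\subsection{Exact Tracking and Its Transient}
The following condition for $\beta=0$ is often easy to check.

\begin{prop}
\label{past}
Suppose that any two unperturbed solutions of (\ref{ref}) in $K$ on $-\infty<t\leq d$, with equal measurements for $t\leq0$, have the same $y_m(d)$. Then $\beta=0$.
\end{prop}
\pf If $\beta>0$, take $\delta_j$-forks with $\delta_j\to0$ and radii tending to $\beta$. Put $j$ copies of the first loop in front of both loops of the $j$th fork, and shift time so that its time $T$ becomes $0$. By compactness, a diagonal subsequence converges at every $t\leq d$. By continuity, the limits are unperturbed solutions with equal measurements for $t\leq0$. Their outputs at $d$ are $2\beta$ apart, a contradiction. \epf

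This covers the discrete-time linear reference systems of \cite[Section 2]{t24b}, now of unknown order. To see it, let $s=(y_m,u_m)$, let $(A_m,c_m)$ be detectable, and let the relative degree be at least $d$. Choose $L$ with $A_m-Lc_m$ stable. The difference of two solutions as above is bounded and satisfies $\Delta(t+1)=(A_m-Lc_m)\Delta(t)$ for $t\leq0$. Hence $\Delta(1)=0$, and $y_m(d)=c_mA_m^{d-1}x_m(1)$ is the same for both. The proposition also covers every nonlinear system whose $x_m(t)$ and $u_m(t)$ are measured and determine $y_m(t+d)$.

\medskip
For the transient, fix $n,m,q,d\geq1$ and $B\geq2$. Let ${\cal L}$ be the class of reference systems for which $K$ and $h(K)$ lie in the balls of radius $B$ about the origin, $f$ and $h$ are $B$-Lipschitz, and $\beta_\delta\leq B\delta$ for all $\delta$.

\begin{prop}
Let $\kappa=0$ and $0<\varepsilon\leq1/8$. Uniformly over ${\cal L}$ and all unperturbed runs, the number of times with $|r(t)-r_m(t)|>\varepsilon$ is
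\[
O\big(\varepsilon^{-(n+m)}\log^3(1/\varepsilon)\big).
\]
For $d=1$ and $q=n+m$, every deterministic causal estimator has at least $(8\varepsilon)^{-(n+m)}$ such times on some unperturbed run of a system in ${\cal L}$.
\end{prop}
\pf The set $K$ meets $O(\delta^{-(n+m)})$ cubes of side $\delta$. By the Lipschitz bounds, each cube gives $O(1)$ edges of $\bar H_\delta$, and each edge takes $O(\log(1/\delta))$ bits. Also $V_\delta=O(\delta^{-n})$. Hence $L_\delta=O(\delta^{-(n+m)}\log(1/\delta))$. Since $3\delta\leq\rho_\delta\leq3(B+1)\delta$, the upper bound follows from Theorem \ref{upper}(i), with $t_0=0$, $\eta=1$ and the largest power of two $\delta\leq\varepsilon/(12B+13)$.

For the lower bound, let $\Lambda=8\varepsilon Z^{n+m}\cap[0,1]^{n+m}$, $K=[-1,2]^{n+m}$ and $h(x,u)=(x,u)$. With subscripts now denoting components, put
\begin{align*}
f(x,u)&=[x_2,\ldots,x_n,u_1]^T+\varphi(x,u)\,[1,0,\ldots,0]^T,\\
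\varphi(\zeta)&=\sum_{\lambda\in\Lambda}\sigma_\lambda\min\{2\varepsilon,\,\max\{0,\,4\varepsilon-|\zeta-\lambda|\}\},\qquad\sigma_\lambda=\pm1.
\end{align*}
The function $\varphi$ is $1$-Lipschitz and $\beta_\delta\leq2\delta$, so these systems belong to ${\cal L}$. Fix an input that takes $(x_m,u_m)$ through all points of $\Lambda$, and no others, when $x_m(0)=0$ and $\varphi$ is omitted. With $\varphi$ present, the run stays within $2\varepsilon$ of this path, so $\varphi=2\varepsilon\sigma_\lambda$ at each visit to $\lambda$. At the first visit the measurements so far do not depend on $\sigma_\lambda$. One choice of this sign makes the error at least $2\varepsilon$. Finally, $\Lambda$ has at least $(8\varepsilon)^{-(n+m)}$ points. \epf

\subsection{Extensions}
{\bf Other plants}. The plant enters Theorem \ref{upper} only through Lemma \ref{lgrc}. It enters Theorem \ref{lower} only through the fact that $s(0),\ldots,s(t)$ determine $y(t+d)$. The results hold for any plant with this delay for which a controller tracking all bounded sequences is available.

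\hd{Continuous-time plants with sampled reference data}
Let the plant be a strictly proper continuous-time system satisfying the MRAC assumptions of \cite{t24a}. Suppose the reference data are received only at the times $kT_s$, and their samples obey (\ref{ref}). Compute $r(k)$ with $d=1$, set $r(-1)=0$, and define
\[
y^*(t)=r(k-1)+\chi(t/T_s-k)\,\big(r(k)-r(k-1)\big),\qquad kT_s\leq t\leq(k+1)T_s,
\]
where $\chi$ is smooth, equal to $0$ near $0$ and to $1$ near $1$. When $r$ is bounded, each derivative of $y^*$ is bounded and available, so traditional MRAC \cite{t03} gives $y(t)-y^*(t)\to0$. Also $y^*((k+1)T_s)=r(k)$, and for any controller $y((k+1)T_s)$ is determined by the samples up to $k$. Hence Theorem \ref{main} holds for the errors at the sampling instants.

\section{Illustrative Examples}
In all three examples $d=1$. In the last two, the reference state is $(y_m,\zeta)$ and $h=(y_m,u_m)$.

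\begin{exa}[unmeasured input]
\rm
Let $f=x_m/2+u_m$, $h=x_m$ and $K=[-2,2]\times[-1,1]$. The two loops $(0,\pm1),(\pm1,\mp\frac12)$ at $0$ form a fork with $T=0$ and radius $1$. In any $\delta$-fork the outputs at $T+1$ differ by at most $2+5\delta/2$. So $\beta=1$. The best model-based error is $1$, and the best error compatible with exact periodic tracking is $2$. \erem
\end{exa}

\begin{exa}[hidden chaotic state]
\rm
Let $K=[-1,1]^2\times U$ and
\[
y_m(t+1)=u_m(t)\zeta(t),\qquad\zeta(t+1)=1-2\zeta^2(t).
\]
If $U=[\frac12,1]$, then $\zeta(-1)=y_m(0)/u_m(-1)$, and Proposition \ref{past} gives $\beta=0$. So $\C_0$ tracks this chaotic system asymptotically.

If $U=[0,1]$, take two loops at $(0,-1)$ with $y_m(0)=0$ and $N=T+1$, with input $1$ at time $T$ and $0$ otherwise. Let $\zeta(t)=-1$ in the first and $\zeta(t)=-\cos(2^{t-T}\pi)$ in the second. For any $\delta$ they form a $\delta$-fork when $T$ is large, and their outputs at $T+1$ are $-1$ and $1$. So $\beta=1$. Unlike the detectable linear case, measuring $y_m$ and $u_m$ does not replace measuring the state, even with the model known. \erem
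\end{exa}

\begin{exa}[memory that does not fade]
\rm
Let $y_m,u_m\in\{-1,0,1\}$, $\zeta\in\{-1,1\}$ and
\[
y_m(t+1)=u_m(t)\zeta(t),\qquad\zeta(t+1)=u_m(t)+(1-u_m^2(t))\zeta(t).
\]
The hidden state stores the last nonzero command. For $\delta<1/2$, both loops of a $\delta$-fork are exact, start at the same state and have the same inputs through $T$. So $\beta=0$, and $\C_0$ tracks asymptotically.

The inputs $\pm1,0,\ldots,0,1$, with $k$ zeros, produce the next output $\pm1$, while the last $k$ measurements do not depend on the sign. Therefore no fixed fading memory function of $s$ represents $r_m$. This includes every constant linear combination of stably filtered signals, as used in the output-based designs of \cite{t24a}, \cite{t24b}. The example also shows that the condition of Proposition \ref{past} is not necessary. \erem
\end{exa}

\section{Concluding Remarks}
For discrete-time minimum phase plants and continuous reference systems on compact sets with vanishing perturbations, one number determines the worst-case asymptotic tracking error. The optimum is $\beta$ when the reference system is known. It is $2\beta$ among deterministic controllers that track all eventually periodic signals, and a single adaptive controller attains this value for every reference system. Reference uncertainty thus never prevents exact tracking, and otherwise it doubles the error. The corresponding price for nonminimum phase plants, and efficient designs for structured classes of reference systems, remain open.

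\end{document}
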